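# ON FARRELL'S LOWER BOUND FOR ESTIMATION OF A DENSITY AT A POINT: A PROOF BY TWO NORMAL DENSITIES

Claude

*Autonomous unpublished manuscript*

A short proof is given of Farrell's lower bound on the rate at which the value $f(0)$ of a density on $\mathbb R^m$ can be estimated, uniformly over a smoothness class and with confidence tending to one. It covers every $m\ge1$ and both of Farrell's families of classes: those defined by a concave modulus satisfying a growth condition, and those defined by a bound on the $k$th derivatives. A normal density is compared with its mixture with a narrower normal density. No bump function is constructed, and the tools are Taylor's theorem and the Cauchy–Schwarz inequality. The bound therefore holds even when the class is restricted to mixtures of two centred normal densities.

## 1. Introduction

This note gives another proof of the main theorem of Farrell [4]. The observations $X_1,X_2,\dots$ are independent random vectors in $\mathbb R^m$ with a common Lebesgue density $f$, and $\gamma_n=\gamma_n(X_1,\dots,X_n)$ is an arbitrary estimator of $f(0)$. Attainable rates go back to the kernel estimators of Rosenblatt [8] and Parzen [7]. Our concern is with lower bounds only.

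Farrell compares a density $f$, constant near the origin, with $f+e$, where $e$ is a local perturbation of integral zero. He builds $e$ by repeated integration, finds its size by Fourier transforms, and compares the two sampling laws by the Cauchy–Schwarz inequality. An analysis of the implicitly defined function $\lambda$ of (1.4) completes his argument.

Comparison of two laws is now a standard method; see Le Cam [5], Donoho and Liu [3] and Tsybakov [10, Chapter 2]. Later proofs shorten the construction by rescaling one smooth bump of compact support, as in Stone [9]. A normal base density with a bump of integral zero appears, for example, in Chao and Dobriban [2, Appendix C.1.4]. The mass of the bump can instead be offset by a global correction, a device we know from [9]. The closest recent proof known to us is that of Bertin and Klutchnikoff [1, Proposition 4.2], for square error and power moduli on general domains. It uses two cutoff functions, a normalizing constant, a Kullback–Leibler bound and Pinsker's inequality. For confidence tending to one, an inequality that remains informative at large divergence is needed. Ma, Verchand and Samworth [6] use that of Bretagnolle and Huber.

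We recall Farrell's classes. In **Case I**, $k\ge0$ is an integer and $\eta:[0,\infty)\to[0,\infty)$ is a differentiable function such that

$$\eta(0)=\eta'(0)=0,\qquad \eta'\text{ is strictly increasing and concave},\tag{1.1a}$$

$$\mu(b)=\lim_{t\downarrow0}\frac{\eta'(bt)}{\eta'(t)}\ \text{ exists and is finite for } b>0,\qquad \lim_{b\to\infty}\mu(b)=\infty.\tag{1.1b}$$

The class $C$ consists of the $k$ times continuously differentiable densities $f$ for which some polynomial $p$ of degree at most $k$ satisfies

$$|f(x)-p(x)|\le \frac{2}{k!}\,\|x\|^k\eta'(\|x\|),\qquad x\in\mathbb R^m.\tag{1.2}$$

In **Case II**, $k\ge1$ and $\alpha>0$. The class $C$ consists of the $k-1$ times continuously differentiable densities whose partial derivatives of order $k-1$ are absolutely continuous in each variable, with

$$|\partial^\kappa f|\le\alpha\quad\text{almost everywhere, for each multi-index }\kappa\text{ of order }k.\tag{1.3}$$

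In this case we put $\eta(t)=t$ and $\mu\equiv1$.

In either case $\lambda(\beta)$ is the positive solution of

$$\beta=\lambda^{2k+m-2}\,\eta(\lambda/2)^2.\tag{1.4}$$

Since $\eta(t)/t$ is positive and nondecreasing, the right side increases continuously from $0$ to $\infty$. Hence $\lambda_n=\lambda(1/n)$ is well defined and tends to $0$. The rate in question is

$$r_n=(n\lambda_n^m)^{-1/2}=\lambda_n^{k-1}\eta(\lambda_n/2).\tag{1.5}$$

When $\eta(t)=t^\tau$, it is a constant multiple of $n^{-s/(2s+m)}$ with $s=k+\tau-1$.

The following is Theorem 1.1 of [4], with a last sentence added.

**Theorem 1.1.** *In Case I or Case II, let $\{a_n\}$ be a real sequence for which*

$$\lim_{n\to\infty}\ \inf_{f\in C}P_f\big(|\gamma_n-f(0)|\le a_n\big)=1.\tag{1.6}$$

*Then*

$$\lim_{n\to\infty}n\lambda_n^m a_n^2=\infty.\tag{1.7}$$

*This remains true if the infimum in (1.6) is taken only over those members of $C$ that are mixtures of at most two centred spherical normal densities.*

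Farrell's two companion results follow in a few lines each.

**Theorem 1.2.** *In Case I or Case II, let $a_n>0$ and*

$$\limsup_{n\to\infty}\ \sup_{f\in C}a_n^{-2}E_f\big(\gamma_n-f(0)\big)^2<\infty.\tag{1.8}$$

*Then $\liminf_{n\to\infty} n\lambda_n^m a_n^2>0$.*

**Theorem 1.3.** *Let $C$ and $C^*$ be the classes defined by (1.2) for $k$, $\eta(t)=t^\tau$ and for $k^*$, $\eta^*(t)=t^{\tau^*}$, where $\tau,\tau^*\in[1,2]$. Put $s=k+\tau-1$ and $s^*=k^*+\tau^*-1$, and assume $s^*<s$. If (1.8) holds for $C$ with $0<a_n=O(n^{-s/(2s+m)})$, then there are $g_n\in C^*$ such that*

$$P_{g_n}\big(|\gamma_n-g_n(0)|\le a_n\big)\to0.$$

The range $[1,2]$ comprises the powers permitted by (1.1a) and the limiting power $1$.

Our method keeps the comparison of two laws, and Farrell's Cauchy–Schwarz step [4, (3.3)], but changes the pair. We take a normal density and its mixture with a narrower one, a contaminated normal in the sense of Tukey [11]. We have not seen this pair used for the present problem. Compared with the proofs by bump functions, it removes three steps.

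1. No cutoff function or function of integral zero has to be produced. The base density and the perturbation are the same function at two scales, so one estimate gives the smoothness of both.
2. The alternative is a mixture, so its positivity and total mass are automatic.
3. No lower bound for the base density and no $L^2$ norm of a bump are needed. The likelihood ratio is controlled by the fact that $e^{-t}$ decreases.

The price is one use of Taylor's theorem, which a bump that is constant near the origin avoids. No inequality between divergences enters. The analysis of $\lambda$ also disappears, because the height and width of the perturbation are taken to be fixed multiples of $r_n$ and $\lambda_n$. Section 2 gives the pair and Section 3 proves the theorems. No result from the papers cited is assumed.

## 2. Construction for Cases I and II

Write

$$\omega(t)=t^k\eta'(t),\qquad \varphi(x)=e^{-\pi\|x\|^2},\qquad \varphi_h(x)=h^{-m}\varphi(x/h).$$

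Each $\varphi_h$ is a normal density, and $\omega$ is positive and nondecreasing on $(0,\infty)$. Given $R>0$, put $c=1/(R^m\omega(R))$, so that $c\to0$ as $R\to\infty$. For a width $h$ and a height $\theta$ with

$$0<h\le R/2,\qquad 0\le\theta\le c\,\omega(h),\tag{2.1}$$

the number $\varepsilon=\theta h^m$ lies in $[0,1]$. The two densities are

$$f=\varphi_R,\qquad g=(1-\varepsilon)\varphi_R+\varepsilon\varphi_h .\tag{2.2}$$

At the origin they differ by

$$g(0)-f(0)=\theta\big(1-(h/R)^m\big)\ge\theta/2.\tag{2.3}$$

**Lemma 2.1.** *If $R$ is large enough, then $f,g\in C$ for all $h,\theta$ satisfying (2.1).*

**Proof.** We claim that the smooth functions $u_h(x)=\omega(h)\varphi(x/h)$, $h>0$, all satisfy (1.2) or (1.3) with a single constant $B$ in place of $2/k!$ or $\alpha$. This suffices. Indeed, $f=c\,u_R$ and $g=(1-\varepsilon)c\,u_R+(\theta/\omega(h))u_h$ have coefficients in $[0,c]$. They therefore satisfy the same condition with the constant $2cB$, which tends to $0$ as $R\to\infty$.

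In Case II, $\partial^\kappa u_h(x)=(\partial^\kappa\varphi)(x/h)$ for $\kappa$ of order $k$, and the derivatives of $\varphi$ are bounded.

In Case I, let $p$ be the Taylor polynomial of order $k$ of $\varphi$ at $0$. For some $B$,

$$|\varphi(x)-p(x)|\le B\|x\|^k\min(1,\|x\|).$$

This holds for $\|x\|\le1$ by Taylor's theorem, and for $\|x\|\ge1$ because $\varphi$ is bounded and $\deg p\le k$. Hence

$$|u_h(x)-\omega(h)p(x/h)|\le B\|x\|^k\,\eta'(h)\min(1,\|x\|/h)\le B\|x\|^k\eta'(\|x\|).$$

The last step uses concavity of $\eta'$ and $\eta'(0)\ge0$ when $\|x\|\le h$, and monotonicity when $\|x\|\ge h$. ∎

**Lemma 2.2.** *For the pair (2.2) and every event $A$ determined by $X_1,\dots,X_n$,*

$$P_g(A)^2\le P_f(A)\exp\big(R^m\,n\theta^2h^m\big).\tag{2.4}$$

**Proof.** Since $\varphi(x/h)\le\varphi(x/R)$, we have $\varphi_h/\varphi_R\le(R/h)^m$. Expanding the square gives

$$\int\frac{g^2}{f}=1-\varepsilon^2+\varepsilon^2\int\frac{\varphi_h}{\varphi_R}\,\varphi_h\le1+\varepsilon^2(R/h)^m\le\exp\big(R^m\theta^2h^m\big).$$

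By the Cauchy–Schwarz inequality and independence,

$$P_g(A)^2=\Big(E_f\Big[1_A\prod_{i=1}^n\frac{g(X_i)}{f(X_i)}\Big]\Big)^2\le P_f(A)\Big(\int\frac{g^2}{f}\Big)^n.\qquad∎$$

## 3. Proofs of the theorems

**Proof of Theorem 1.1.** Fix $R$ as in Lemma 2.1. If (1.7) fails, there is an $M>0$ such that $a_n\le Mr_n$ for infinitely many $n$. We consider only these $n$. In both cases $b^k\mu(b)\to\infty$ as $b\to\infty$, so we may fix $b$ with $c\,b^k\mu(b)>5M$. Take

$$h=b\lambda_n,\qquad \theta=5Mr_n.$$

We have $r_n\le\omega(\lambda_n)$, by (1.5) and $\eta(t/2)\le t\eta'(t)$. Also $h\to0$ and $\omega(h)/\omega(\lambda_n)\to b^k\mu(b)$. Thus (2.1) holds for large $n$, and then $f,g\in C$.

Let $A$ be the event $|\gamma_n-g(0)|\le a_n$. By (2.3), $g(0)-f(0)>2a_n$, so $|\gamma_n-f(0)|>a_n$ on $A$. Hence (1.6) gives $P_g(A)\to1$ and $P_f(A)\to0$. But $nr_n^2\lambda_n^m=1$, so (2.4) reads

$$P_g(A)^2\le P_f(A)\exp\big(25M^2b^mR^m\big).$$

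The exponential does not depend on $n$, and this is a contradiction. Hypothesis (1.6) was applied only to the normal mixtures (2.2). ∎

**Proof of Theorem 1.2.** Suppose that $a_n/r_n\to0$ along a subsequence. Put $a_n'=r_n$ on that subsequence and $a_n'=na_n$ elsewhere, so that $a_n/a_n'\to0$. By (1.8) and Chebyshev's inequality, $\{a_n'\}$ satisfies (1.6). But $n\lambda_n^m(a_n')^2=1$ infinitely often, contrary to Theorem 1.1. ∎

**Proof of Theorem 1.3.** The proof of Lemma 2.1 for condition (1.2) applies also when $\eta'\equiv1$. Choose $R$ large enough for both classes, so that $f=\varphi_R\in C$. Let $g_n$ be the mixture (2.2) with

$$h=n^{-1/(2s^*+m)},\qquad \theta=R^{-m}(h/R)^{s^*}.$$

For large $n$ these values satisfy (2.1) for the class $C^*$, so $g_n\in C^*$. For the finitely many other $n$, take $g_n=f$. The quantity $n\theta^2h^m$ is constant, and $a_n/\theta\to0$ because $s^*<s$.

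On the event $A=\{|\gamma_n-g_n(0)|\le a_n\}$, (2.3) gives $|\gamma_n-f(0)|\ge\theta/4$ for large $n$. By (1.8) and Chebyshev's inequality, $P_f(A)=O(a_n^2/\theta^2)\to0$. Then (2.4) gives $P_{g_n}(A)\to0$. ∎

**Remark.** Condition (1.2) involves an expansion about the origin only, but the argument does not depend on this. For $\kappa$ of order $k$, the function $\partial^\kappa\varphi$ is bounded and Lipschitz. In Case I there is therefore a constant $B'$ with

$$|\partial^\kappa u_h(x)-\partial^\kappa u_h(y)|\le B'\eta'(h)\min(1,\|x-y\|/h)\le B'\eta'(\|x-y\|)$$

for all $x,y$ and $h$. So for $\eta$ satisfying (1.1a) and (1.1b), and any $L>0$, the same proofs give Theorems 1.1 and 1.2 for the class of densities whose $k$th partial derivatives have modulus of continuity $L\eta'$ on all of $\mathbb R^m$. This includes the usual Hölder classes.
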